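# False detections of the matching pursuit shrinkage: a critical noise level and an inverse cube law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the false detections of the matching pursuit shrinkage can spread from the signal that causes them. The atoms have supports of bounded diameter. No incoherence, restricted isometry or frame bound is assumed. To a thresholding function $\theta$ with threshold $\tau$ we attach the number $\eta(\theta)=\inf\{|t|-|\theta(t)|/2:\theta(t)\ne0\}$. Suppose that the correlations of the noise with the atoms stay below $\eta(\theta)$ by a fixed margin. We prove that an atom is selected at a point only if, for some $\rho\ge1$, the signal has energy at least $c\tau^2\rho^3$ within distance $\rho$ of that point.

The exponent 3 is optimal, and so is the level $\eta(\theta)$: above it, one pixel can start an arbitrarily long chain of false detections. In this worst-case sense, soft thresholding tolerates exactly twice as much noise as hard thresholding.

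Below the critical level, bounded signals in dimensions 1 and 2 have a pointwise error bounded independently of the size of the domain. This fails in dimension 4 and above. For stationary random signals with short-range dependence and small mean energy, in dimension at most 3, the exactly greedy algorithm with odd $\theta$ and finitely many atoms per cell splits into separate finite problems and has an infinite-volume limit.

**Keywords:** Dictionary; Matching pursuit; Shrinkage; False detection; Convolutional sparse coding

## 1. Introduction

### 1.1. Recollection on sparse detection

We observe a datum $v=f+z$ in a Hilbert space $\mathcal H$, where $f$ is a signal and $z$ is a noise. A pursuit algorithm approximates $v$ by a combination of atoms from a dictionary $(\psi_i)_{i\in I}$. In a detection problem, the atoms are translates of known shapes and each selected atom is read as an object. An atom selected where $f$ vanishes is a false detection.

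A greedy algorithm can propagate its mistakes. A wrong atom leaves a trace in the residual, and this trace may make a neighboring atom look significant. When neighboring atoms are strongly correlated, nothing obvious stops the process.

Zeng and Malgouyres [1] proposed to weaken this effect by shrinking each step. They observed an improvement when detecting letters in a noisy image, and left the theory of false detections as a perspective. We determine, for every dictionary of localized atoms, when the propagation must stop, how far it can go, and how the answer depends on the shrinkage function.

### 1.2. The matching pursuit shrinkage

A *shrinkage function* is a non-decreasing $\theta:\mathbb R\to\mathbb R$ with $|\theta(t)|\le|t|$. The matching pursuit shrinkage (MPS) is recalled in Table 1. The matching pursuit (MP) [2] is the case $\theta(t)=t$.

**Table 1.** The MPS.

- Input: a datum $v$, unit atoms $(\psi_i)_{i\in I}$, a shrinkage function $\theta$ and $\alpha\in(0,1]$.
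- Set $R^0v=v$. For $n=0,1,\dots$
  1. Choose $\gamma_n$ such that $M_n=\langle R^nv,\psi_{\gamma_n}\rangle$ satisfies
  $$|M_n|\ge\alpha\sup_{i\in I}|\langle R^nv,\psi_i\rangle|.\tag{1}$$
  2. Put $s_n=\theta(M_n)$. Stop if $s_n=0$. Otherwise $\psi_{\gamma_n}$ is *selected*, and $R^{n+1}v=R^nv-s_n\psi_{\gamma_n}$.

The internal and external thresholds of $\theta$ are
$$\tau=\inf_{\theta(t)\ne0}|t|,\qquad \tau^+=\sup_{\theta(t)=0}|t|.$$
We call $\theta$ a *thresholding function* if $0<\tau<\infty$.

By [1, Proposition 2, Theorem 1 and Proposition 5], $\sum s_n^2<\infty$, the residuals converge to a limit $R^\infty v$, and
$$\sup_{i\in I}|\langle R^\infty v,\psi_i\rangle|\le\tau^+/\alpha.\tag{2}$$
If the algorithm stops, $R^\infty v$ is the last residual.

The same paper bounds $\sum|s_n|$ by $\|v\|^2/\tau$. It also bounds the number of steps by $\|v\|^2/\mathrm{gap}(\theta)^2$, where
$$\mathrm{gap}(\theta)^2=\inf_{\theta(t)\neq0}\theta(t)(2t-\theta(t)).$$
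These bounds grow with the size of the image, and they do not say where the steps take place.

### 1.3. Other results on the selected atoms

The classical guarantees against wrong selections rely on the exact recovery condition or on small coherence [3–5]. Under restricted isometry, the orthogonal matching pursuit makes a controlled number of mistakes [6]. For convolutional dictionaries, global sparsity can be replaced by local sparsity, again under a coherence condition [7]. Such hypotheses typically fail when the dictionary contains all the translates of a letter.

For arbitrary dictionaries, the sharp worst-case exponent of the MP on the convex hull of the atoms is known [8]. It gives no information on the position of the selected atoms. Fast and distributed implementations [9–11] use the locality of one update. We have not found a result which confines a whole run, for coherent atoms, independently of the size of the datum.

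Several of our tools are classical:

- Local energy inequalities are the usual route to finite propagation for degenerate diffusions [12]. Iterating a smallness condition over scales comes from partial regularity theory [13].
- Testing an increment of the residual against (1) goes back to Jones [14].
- The dyadic chaining is that of Kolmogorov and of Rademacher and Menshov.
- The percolation argument is Gouéré's [15].
- Our examples are inspired by sandpiles [16] and branched transport [17].

The new step is Proposition 2. It shows that the greedy rule prevents the energy of the residual from traveling in concentrated form.

### 1.4. Notations

The space $\mathcal H$ is real. We write $\|u\|_{\mathcal D}=\sup_i|\langle u,\psi_i\rangle|$. The estimate after $n$ steps is $u_n=v-R^nv$. Given a decomposition $v=f+z$, its error is
$$r_n=f-u_n=R^nv-z.$$
We put $t_n=|M_n|$.

On $\mathbb Z^d$, distances are taken in the supremum norm and $\mathcal B(x,\rho)$ is the closed ball. Radii are integers. Two points are adjacent if their distance is 1. The canonical basis of $\ell^2(\mathbb Z^d)$ is $(\delta_x)$.

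### 1.5. Overview

Section 2 defines the noise tolerance $\eta(\theta)$ and the dictionaries that we consider. Section 3 proves the inverse cube law (Theorem 1), for noise below $\eta(\theta)$. Section 4 shows that neither the noise level nor the exponent can be improved.

The next sections apply the law to atoms of bounded diameter, under the same noise condition. Section 5 gives an $l^0$ bound for sparse signals in dimension at most 3. It also gives sharp $l^\infty$ bounds for bounded signals in dimensions 1 and 2, and a counterexample from dimension 4 on. Section 6 treats random signals. Two auxiliary lemmas are in the Appendix.

## 2. Noise tolerance and local dictionaries

### 2.1. Definitions

**Definition 1.** The *noise tolerance* of a thresholding function is
$$\eta(\theta)=\inf_{t:\theta(t)\ne0}\Big(|t|-\tfrac12|\theta(t)|\Big).$$
For $\kappa\in(0,1]$, we say that $z$ is *subcritical with margin* $\kappa$ if $\|z\|_{\mathcal D}\le(1-\kappa)\eta(\theta)$.

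We always have $\tau/2\le\eta(\theta)\le\tau$.

**Definition 2.** A *layering* of the dictionary is an orthogonal decomposition $\mathcal H=\bigoplus_{j\ge0}\mathcal H_j$, together with an *index* $j(i)\ge0$ for each atom, such that
$$\psi_i\in\mathcal H_{j(i)}\oplus\mathcal H_{j(i)+1}.$$
We denote by $Q_j$ the projection onto $\mathcal H_j$. We put $P_\rho=\sum_{j\le\rho}Q_j$ and $j_n=j(\gamma_n)$.

**Definition 3.** Let $\mathcal H=\ell^2(\mathbb Z^d,\mathcal K)$, where $\mathcal K$ is a Hilbert space with norm $|\cdot|$. The points of $\mathbb Z^d$ are called *cells*. The dictionary is *local* if every atom has a support of diameter at most 1. A cell is *touched* if it belongs to the support of a selected atom.

A local dictionary has a layering around each cell $x$. The space $\mathcal H_j$ consists of the functions supported at distance exactly $j$ from $x$, and $j(i)$ is the distance from $x$ to the support of $\psi_i$. Then
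$$\|P_\rho f\|^2=\sum_{y\in\mathcal B(x,\rho)}|f(y)|^2.$$

### 2.2. Examples

1. Soft thresholding, $\theta(t)=\mathrm{sgn}(t)(|t|-\tau)_+$, has $\eta(\theta)=\tau$. So does the garrote, $\theta(t)=t(1-\tau^2/t^2)_+$.
2. Hard thresholding has $\eta(\theta)=\tau/2$. The corresponding MPS is the ordinary MP, stopped when $|M_n|\le\tau$.
3. Firm shrinkage with parameters $\tau_1<\tau_2$ has $\eta(\theta)=\min(\tau_1,\tau_2/2)$.
4. Since $2|t||\theta(t)|\ge\mathrm{gap}(\theta)^2$ whenever $\theta(t)\neq0$, we have $\eta(\theta)\le\tau-\mathrm{gap}(\theta)^2/(4\tau)$. A positive gap is therefore incompatible with the maximal tolerance.
5. Any family of atoms in $\ell^2(\mathbb Z^d)$ or $L^2(\mathbb R^d)$, each supported in a cube of side $\ell$, is local once the domain is cut into cells of side $\ell$. This covers both dictionaries used in [1]: translated letters, and translation invariant wavelets of fixed depth.
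6. Layerings also exist without a spatial domain. Join two atoms when they are not orthogonal. Assume that this graph is connected and that the atoms span $\mathcal H$. Let $V_j$ be the closed span of the atoms within graph distance $j$ of a fixed atom. Then $\mathcal H_0=V_0$ and $\mathcal H_j=V_j\ominus V_{j-1}$ define a layering.

## 3. Confinement of the MPS for a general thresholding function

In this section we fix a layering, a thresholding function, and $v=f+z$ with $z$ subcritical with margin $\kappa$. We consider the first $N$ steps of a run, all with $s_n\ne0$. No constant will depend on $N$.

**Proposition 1.** *For $n<N$, we have $t_n\ge\tau$ and*
$$\|r_n\|^2-\|r_{n+1}\|^2\ge\kappa|s_n|t_n.\tag{3}$$
*Moreover, every $r$ on the segment $[r_n,r_{n+1}]$ satisfies*
$$\|r\|_{\mathcal D}\le3t_n/\alpha.\tag{4}$$

**Proof.** The first claim follows from $\theta(M_n)\neq0$. The numbers $s_n$ and $M_n$ have the same sign, and $\eta(\theta)\le t_n-|s_n|/2$. Hence
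$$\|r_n\|^2-\|r_{n+1}\|^2\ge2|s_n|\big(t_n-\tfrac12|s_n|-\|z\|_{\mathcal D}\big)\ge2\kappa|s_n|\big(t_n-\tfrac12|s_n|\big).$$
Since $|s_n|\le t_n$, this gives (3). By (1), $\|r\|_{\mathcal D}\le t_n/\alpha+\|z\|_{\mathcal D}+|s_n|$, which gives (4). □

We measure the activity of the algorithm in the first layers by
$$\mathcal E(L)=\max_{n\le N}\|P_Lr_n\|^2+\sum_{n<N:\ j_n\le L}|s_n|t_n.$$
By (3), $\mathcal E(L)\le2\|f\|^2/\kappa$ for all $L$. The next proposition localizes this bound.

**Proposition 2.** *There is a constant $C_1$, depending only on $\alpha$, with the following property. If $L\ge1$ is an integer and*
$$\varepsilon:=\frac{\mathcal E(4L)}{\tau^2L^3}\le1,$$
*then*
$$\mathcal E(L)\le\frac2\kappa\Big(\|P_{2L}f\|^2+C_1\varepsilon^{4/3}\tau^2L^3\Big).\tag{5}$$

**Proof.** The idea is to find a layer through which little energy enters. Put $E=\mathcal E(4L)$. We may assume that some step has $j_n\le4L$, since otherwise $\mathcal E(L)=\|P_Lf\|^2$. Below, $C$ depends only on $\alpha$.

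Only the steps with $j_n\le4L$ modify $P_{4L}r_n$. We assign to them, in order, consecutive closed intervals $\Delta_n$ of length $|s_n|t_n/E$. These intervals fill some $[0,T]\subset[0,1]$.

Let $g:[0,T]\to\mathcal H$ go affinely from $P_{4L}r_n$ to $P_{4L}r_{n+1}$ on $\Delta_n$. It is continuous and $\|g\|^2\le E$. Inside $\Delta_n$,
$$g'=-\frac E{t_n}\,\mathrm{sgn}(s_n)\,P_{4L}\psi_{\gamma_n}.\tag{6}$$
By (4),
$$|\langle g(p),\psi_i\rangle|\le3t_n/\alpha\qquad\text{if }p\in\Delta_n\text{ and }j(i)<4L.\tag{7}$$
For $k\ge0$, let $T_k$ be the union of the $\Delta_n$ for which $2^k\le t_n/\tau<2^{k+1}$.

*Step 1: the path is Hölder continuous on each $T_k$.* We claim that
$$\|P_{2L}(g(p)-g(q))\|^2\le C2^kE\,|p-q|\qquad\text{for }p,q\in T_k.\tag{8}$$

Put $y=g(p)-g(q)$, so that $\|y\|^2\le4E$. Among the $2L$ indices $j\in\{2L,\dots,4L-1\}$, we can choose $L$ for which $\|Q_{j+1}y\|^2\le4E/L$.

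Define $w_j=1$ for $j\le2L$. For $j\ge2L$, set $w_{j+1}=w_j-1/L$ if $j$ was chosen, and $w_{j+1}=w_j$ otherwise. Then $w_j=0$ for $j\ge4L$. Put $\tilde y=\sum_jw_jQ_jy$.

An atom of index at least $4L$ is orthogonal to $\tilde y$. For an atom $\psi$ of index $j<4L$,
$$\langle\tilde y,\psi\rangle=w_j\langle y,\psi\rangle-(w_j-w_{j+1})\langle Q_{j+1}y,\psi\rangle.$$
By (7), the first term is at most $12\cdot2^k\tau/\alpha$ in absolute value. The second is at most $2\sqrt E\,L^{-3/2}\le2\tau$.

Since all $t_n\ge\tau$, (6) gives $|\langle\tilde y,g'\rangle|\le C2^kE$ almost everywhere on $[0,T]$. Integrating between $p$ and $q$, we obtain
$$\|P_{2L}y\|^2\le\langle\tilde y,y\rangle\le C2^kE|p-q|.$$

*Step 2: choice of a layer.* For each closed dyadic interval $J\subset[0,1]$ which meets $T_k$, choose $p_{k,J}\in J\cap T_k$. Put
$$y_{k,J}=g(p_{k,J})-g(p_{k,\hat J}),$$
where $\hat J$ is the dyadic parent of $J$. For $J=[0,1]$, put $y_{k,J}=g(p_{k,J})$. By (8), for every $l\ge0$,
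$$\sum_{|J|=2^{-l}}\|P_{2L}y_{k,J}\|^2\le C2^kE.\tag{9}$$

Let $A=\varepsilon^{-1/6}$ and $m\in\{L+1,\dots,2L\}$. We call $(k,J)$ *exceptional for* $m$ if
$$\|Q_my_{k,J}\|>A\,2^k|J|^{1/8}\sqrt{E/L}.$$
There are finitely many exceptional pairs, because $g$ is Lipschitz and only finitely many $T_k$ are non-empty. Define
$$X(m)=\sum_{(k,J)\text{ exceptional for }m}2^{k/2}|J|^{1/2},\qquad Y(m)=\sum_{n:\ j_n=m}|\Delta_n|.$$

Fix $k$ and $l$. By (9), there are at most $CLA^{-2}2^{-k}2^{l/4}$ pairs $(m,J)$ with $|J|=2^{-l}$ such that $(k,J)$ is exceptional for $m$. Therefore
$$\sum_mX(m)\le CLA^{-2}\sum_{k,l\ge0}2^{-k/2}2^{-l/4}\le CLA^{-2}.$$
Also $\sum_mY(m)\le1$. By Markov's inequality, we can fix $m$ such that
$$X(m)\le CA^{-2},\qquad Y(m)\le3/L.\tag{10}$$

Let $Z$ be the union of the compact sets $J\cap T_k$ over the pairs which are exceptional for this $m$. Suppose that $p\in\Delta_n\setminus Z$ and that $\Delta_n\subset T_k$ with $2^k\le t_n/\tau$. Take a nested sequence of dyadic intervals $J$ containing $p$, one of each length. None of the pairs $(k,J)$ is exceptional, and $g(p)=\sum_Jy_{k,J}$ by continuity. Hence
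$$\|Q_mg(p)\|\le CA\,\frac{t_n}{\tau}\sqrt{E/L}.\tag{11}$$

*Step 3: the flux through this layer.* Let $G(p)=\|P_mg(p)\|^2$. There are three kinds of steps.

- If $j_n>m$, then $G$ is constant on $\Delta_n$.
- If $j_n<m$, then $|G'|\le6E/\alpha$ on $\Delta_n$, by (6) and (7). By (3), $G$ decreases by at least $\kappa|s_n|t_n$ over $\Delta_n$.
- If $j_n=m$, then $|G'|\le2E\|Q_mg\|/t_n$ on $\Delta_n$.

Let $F$ equal $G'$ on the intervals of the third kind, and $0$ elsewhere. By (10) and (11),
$$\int_{[0,T]\setminus Z}|F|\le CAE\,\frac{\sqrt{E/L}}{\tau}\cdot\frac3L=CA\varepsilon^{1/2}E.\tag{12}$$

On $Z$ we have no useful bound on $|F|$, so we estimate the net flux instead. If $a\le b$ both belong to $J\cap T_k$, then (8) and $\|g\|^2\le E$ give
$$\int_a^bF\le G(b)-G(a)+\frac{6E}\alpha|J|\le CE\,2^{k/2}|J|^{1/2}.\tag{13}$$

Fix $p^*\in[0,T]$. Apply Lemma 1 (see Appendix) to the sets $J\cap T_k\cap[0,p^*]$ with $(k,J)$ exceptional. It covers $Z\cap[0,p^*]$ by non-overlapping intervals to which (13) applies, and it uses each pair at most once. With (10) and (12), we obtain
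$$\int_0^{p^*}F\le CE\big(A^{-2}+A\varepsilon^{1/2}\big)\le C\varepsilon^{1/3}E.$$

For $n\le N$, let $p^*$ be the total length assigned to the steps before $n$. Integrating $G'$ over $[0,p^*]$ gives
$$\|P_mr_n\|^2+\kappa\sum_{n'<n:\ j_{n'}<m}|s_{n'}|t_{n'}\le\|P_mf\|^2+C\varepsilon^{1/3}E.$$
Since $L<m\le2L$ and $E=\varepsilon\tau^2L^3$, this proves (5). □

We can now prove the main result.

**Theorem 1 (inverse cube law).** *For $\alpha,\kappa\in(0,1]$, there is $c=c(\alpha,\kappa)>0$ with the following property. Consider any layered dictionary, any thresholding function, and $v=f+z$ with $z$ subcritical with margin $\kappa$. Let $L\ge1$ be an integer and $0<\delta\le c$. Assume that*
$$\|P_\rho f\|^2\le\delta\tau^2\rho^3\qquad\text{for all }\rho\ge L.\tag{14}$$
*Then every run of the MPS satisfies, after any number $N$ of steps,*
$$\|P_L(f-u_N)\|^2+\sum_{n<N:\ j_n\le L}s_nM_n\le\frac{32}\kappa\,\delta\tau^2L^3.\tag{15}$$
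*If (14) holds with $L=1$, no atom of index $0$ is ever selected.*

**Proof.** Put $b=32\delta/\kappa$. Choose $c$ so small that $\delta\le c$ implies
$$64b\le1,\qquad \frac{2C_1}\kappa(64b)^{4/3}\le\frac b2,\qquad b<\kappa^2.$$

We show that $\mathcal E(K)\le b\tau^2K^3$ for all $K=4^lL$, by downward induction on $l$. The inequality holds for large $l$, because $\mathcal E$ is bounded. If it holds for $4K$, then Proposition 2 applies at scale $K$ with $\varepsilon\le64b$. It gives
$$\mathcal E(K)\le\frac2\kappa\Big(8\delta+C_1(64b)^{4/3}\Big)\tau^2K^3\le b\tau^2K^3.$$
The case $l=0$ yields (15).

Finally, suppose that $L=1$ and that an atom of index $0$ is selected at step $n$. Then
$$\|P_1r_n\|\ge|\langle r_n,\psi_{\gamma_n}\rangle|\ge\tau-\|z\|_{\mathcal D}\ge\kappa\tau.$$
This contradicts $\mathcal E(1)\le b\tau^2<\kappa^2\tau^2$. □

For a local dictionary, we define the *halo* of $f$ by
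$$\mathcal N(f)=\Big\{x:\ \sum_{y\in\mathcal B(x,\rho)}|f(y)|^2>c\,\tau^2\rho^3\ \text{ for some }\rho\ge1\Big\}.\tag{16}$$

**Corollary 1.** *For a local dictionary in any dimension, and noise which is subcritical with margin $\kappa$, every touched cell belongs to $\mathcal N(f)$.*

**Proof.** Apply Theorem 1, with $L=1$ and $\delta=c$, to the layering around a cell outside $\mathcal N(f)$. □

**Remark 1.** The halo does not depend on the atoms. It depends on $\theta$ only through $\tau$ and the margin. Its constant is independent of $d$ and $\mathcal K$. An isolated object $f$ causes no detection farther than $C(\|f\|/\tau)^{2/3}$ cells from its support, where $C=c^{-1/3}$.

**Remark 2.** The energy inequality (3) alone cannot give the exponent 3. Let $K\ge2$ and $\omega=\pi/(2K)$. Consider the atoms
$$-\sin(l\omega)\delta_j+\cos(l\omega)\delta_{j+1},\qquad 1\le l\le K,\quad 0\le j<K.$$
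Start from $5\tau K\delta_0$ and use these atoms in order, with hard thresholding, ignoring (1). Each step rotates the residual by $\omega$ and multiplies its norm by $\cos\omega$. Since $(\cos\omega)^{K^2}\ge1/4$ and $\sin\omega\ge1/K$, all the correlations used exceed $\tau$. Thus an energy $25\tau^2K^2$ travels over $K$ cells. It is the greedy rule which forbids this.

## 4. Optimality of the noise level and of the exponent

Both counterexamples use the finest scale of the translation invariant Haar dictionary,
$$\psi_j=(\delta_j-\delta_{j+1})/\sqrt2,\qquad j\in\mathbb Z.\tag{17}$$

**Proposition 3.** *Let $\theta$ be a thresholding function and $\eta'>\eta(\theta)$. There is a real number $a$ such that, for every $N$, some $z\in\ell^2(\mathbb Z)$ has the following properties: $\|z\|_{\mathcal D}<\eta'$, and the MPS with $\alpha=1$ applied to $a\delta_0+z$ selects $\psi_0,\psi_1,\dots,\psi_{N-1}$ in its first $N$ steps.*

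**Proof.** Choose $t$ such that $s=\theta(t)\ne0$ and such that $b=t-s/2$ satisfies $|b|<\eta'$. Put
$$a=s/\sqrt2,\qquad z(j)=\sqrt2\,b\,(N+1-|j+1|)_+.$$
Then $\|z\|_{\mathcal D}=|b|$, and $\langle z,\psi_j\rangle=b$ for $-1\le j<N$.

Suppose that $R^nv=z+a\delta_n$ with $0\le n<N$. Its correlation with $\psi_n$ is $t$, and its correlation with $\psi_{n-1}$ is $t-s$. All the others are at most $|b|$ in absolute value. Since $|t-s|<|t|$ and $|b|<|t|$, the atom $\psi_n$ is selected. Then $R^{n+1}v=z+a\delta_{n+1}$. □

**Remark 3.** Theorem 1 and Proposition 3 identify $\eta(\theta)$ as the critical noise level of every thresholding function. If $\eta(\theta)<\eta'<\tau$, the noise of Proposition 3 causes no detection by itself. Yet one additional pixel, of fixed amplitude, causes arbitrarily many. This happens to the ordinary MP stopped at level $\tau$, for every $\eta'\in(\tau/2,\tau)$. With soft thresholding it happens for no $\eta'<\tau$. This is a precise worst-case form of the benefit of shrinkage anticipated in [1].

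**Proposition 4.** *Let $\theta$ be a thresholding function with $\tau^+<\infty$, and put $h=\sqrt2\,\tau^+/\alpha$. For the dictionary (17), $z=0$ and $f=2hL\,\mathbf 1_{[-L,L]}$, every run touches one of the cells $\pm2L$.*

**Proof.** Suppose that neither cell is touched. Then $R^\infty v$ vanishes at both cells. Its sum between them is conserved, and equals $2hL(2L+1)$. By (2), consecutive values of $R^\infty v$ differ by at most $h$. The sum is therefore at most
$$h\sum_{|y|<2L}(2L-|y|)=4hL^2,$$
which is a contradiction. □

Around the touched cell, $\|P_\rho f\|^2$ vanishes for $\rho<L$ and is at most $12h^2\rho^3$ for $\rho\ge L$. Hence $\rho^3$ cannot be replaced in (16) by a function $\varphi(\rho)$ with $\varphi(\rho)/\rho^3\to\infty$.

## 5. Bounds specific to sparse and to bounded signals

In this section the dictionary is local and $z$ is subcritical with margin $\kappa$. Constants $C$ depend only on $d$, $\alpha$ and $\kappa$.

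### 5.1. An $l^0$ bound for sparse signals

**Proposition 5.** *If $d\le3$ and $f$ is supported on $k$ cells, the number of touched cells is at most*
$$C\,k^{1-d/3}\big(\|f\|/\tau\big)^{2d/3}.$$

**Proof.** For each $x\in\mathcal N(f)$, choose a ball as in (16). There are finitely many such balls. Go through them by decreasing radius, and keep those which are disjoint from the balls already kept.

We obtain disjoint balls $\mathcal B(x_l,\rho_l)$ such that the balls $\mathcal B(x_l,2\rho_l)$ cover $\mathcal N(f)$. Each meets the support of $f$, so there are at most $k$ of them. Moreover $\sum\rho_l^3\le\|f\|^2/(c\tau^2)$. By Hölder's inequality,
$$\#\mathcal N(f)\le5^d\sum\rho_l^d\le5^dk^{1-d/3}\Big(\sum\rho_l^3\Big)^{d/3}.$$
We conclude with Corollary 1. □

**Remark 4.** If at most $m_0$ atoms meet each cell, the number of distinct selected atoms is at most $m_0$ times this bound. It holds for non-gap functions, however small the steps are, and it does not involve the energy of the noise.

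### 5.2. $l^\infty$ bounds for bounded signals

**Theorem 2.** *Let $d\in\{1,2\}$ and $|f(x)|\le B$ for all $x$, with $B>0$. Put $L=\lceil C(B/\tau)^{2/(3-d)}\rceil$, with $C$ large enough. For every cell $x$ and every $n$:*

1. $|f(x)-u_n(x)|\le CBL^{d/2}$.
2. *The steps whose atom meets $\mathcal B(x,L)$ satisfy $\sum|s_n|\le CB^2L^d/\tau$. If $\mathrm{gap}(\theta)>0$, their number is at most $CB^2L^d/\mathrm{gap}(\theta)^2$.*
3. *If $x$ is at distance more than $L$ from the support of $f$, it is not touched.*

**Proof.** Around $x$, we have $\|P_\rho f\|^2\le3^dB^2\rho^d$. Thus (14) holds with $\delta=3^dB^2L^{d-3}/\tau^2\le c$, and the right side of (15) is $CB^2L^d$. This gives item 1.

Item 2 follows from $s_nM_n\ge\tau|s_n|$ and $2s_nM_n\ge\mathrm{gap}(\theta)^2$. In the situation of item 3, $P_\rho f=0$ for $\rho\le L$, so $x\notin\mathcal N(f)$. □

The global bounds of [1] therefore hold on every window of side $L$, up to a constant, whatever the size of the image. For $B\ge\tau$, item 1 reads
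$$\sup_x|f(x)-u_n(x)|\le CB(B/\tau)^{d/(3-d)}.$$
This exponent is optimal, and the restriction on the dimension is not an artifact of the proof.

**Theorem 3.** *Let $\theta$ be a thresholding function with $\tau^+<\infty$, and put $h=\tau^+/\alpha$. There are constants $c_d,C_d>0$ such that the following holds for $B\ge C_dh$. There exist a cube $\Omega\subset\mathbb Z^d$ and a local dictionary of atoms with two non-zero entries such that every run on $v=B\mathbf 1_\Omega$ satisfies*
$$R^\infty v(0)\ge\begin{cases}c_dB\,(B/h)^{d/(3-d)}&\text{if }d\le2,\\ c_dB\exp\big(c_d(B/h)^{2/3}\big)&\text{if }d=3.\end{cases}$$
*If $d\ge4$, the cube and the dictionary can be chosen to make $R^\infty v(0)$ arbitrarily large, with $B$ and $\theta$ fixed.*

**Proof.** Let $L=2^J$ with $J\ge1$, and $\Omega=\{0,\dots,L-1\}^d$. Put
$$a_j=2^{j(3-d)/4},\qquad S_1=\sum_{j=0}^Ja_j,\qquad S_2=\Big(\sum_{j=0}^Ja_j^2\Big)^{1/2}.$$
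For $x\in\Omega$, let $\nu(x)$ be the largest $j\le J$ such that at least $d-1$ coordinates of $x$ are multiples of $2^j$. Define on $\Omega$
$$\phi(x)=1+S_2^{-1}2^{\nu(x)(d+1)/4}+L^{d/2}\delta_0(x).$$
At most $dL^d2^{-(d-1)j}$ points have $\nu(x)=j$. Therefore $\|\phi\|\le(2+\sqrt d)L^{d/2}$.

For each pair of points $x,y\in\Omega$ which differ by 1 in a single coordinate, take the atom
$$\psi_{xy}=\frac{\phi(y)\delta_x-\phi(x)\delta_y}{\sqrt{\phi(x)^2+\phi(y)^2}}.$$
Put $U=R^\infty v/\phi$ on $\Omega$. All the atoms are orthogonal to $\phi$, so
$$\sum_\Omega\phi^2U=\langle v,\phi\rangle\ge BL^d.$$
It follows that $\max U\ge B/(2+\sqrt d)^2$. On the other hand, (2) gives, for each of the above pairs,
$$|U(x)-U(y)|\le\frac{\sqrt2\,h}{\min(\phi(x),\phi(y))}.$$

We join any $x\in\Omega$ to $0$ in stages $j=0,\dots,J-1$. At the beginning of stage $j$, all the coordinates are multiples of $2^j$. One at a time, we decrease by $2^j$ those which are not multiples of $2^{j+1}$. This takes at most $d2^j$ unit moves, and $\nu\ge j$ at every point visited. Hence
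$$|U(x)-U(0)|\le\sqrt2\,dh\,S_2\sum_j2^j2^{-j(d+1)/4}\le\sqrt2\,dh\,S_1S_2.$$

Consequently, if $B/h$ exceeds $S_1S_2$ times a large enough constant depending on $d$, then $U(0)\ge c_dB$. In that case $R^\infty v(0)\ge c_dBL^{d/2}$.

The product $S_1S_2$ is $O(L^{(3-d)/2})$ for $d\le2$. It equals $(J+1)^{3/2}$ for $d=3$, and it is bounded for $d\ge4$. We take the largest admissible $J$ in the first two cases, and an arbitrary $J$ in the last. □

**Remark 5.** These dictionaries are not translation invariant. They can be made so by taking $\mathcal K=\mathbb R^\Omega$, storing the value at $x$ in channel $x$, and adding all the translates of the atoms. The new atoms are orthogonal to the datum and to the original atoms.

## 6. Infinite-volume limit for random signals

We now take $\alpha=1$, an odd thresholding function, and a local dictionary in which finitely many atoms meet each cell. Ties are broken by a fixed total order on the atoms.

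The datum $v=f+z$ is a random field on $\mathbb Z^d$ and need not be square summable. For a finite set $\Omega$, the *run on* $\Omega$ is the MPS applied to $v\mathbf 1_\Omega$ with the atoms supported in $\Omega$. A field is *1-dependent* if its restrictions to any two sets at distance at least 2 are independent.

**Theorem 4.** *There is $c'=c'(\kappa)>0$ with the following property. Assume that $z$ is almost surely subcritical with margin $\kappa$, and that one of these conditions holds:*

1. *$d\le3$, the field $(|f(x)|)_x$ is stationary and 1-dependent, and $\mathbb E|f(0)|^2\le c'\tau^2$.*
2. *$d=1$, the $|f(x)|$ are independent and identically distributed, $\mathbb E|f(0)|^2<\infty$, and $\mathbb P(|f(0)|<\epsilon)>0$ for all $\epsilon>0$.*

*Then, almost surely, all the connected components of $\mathcal N(f)$ are finite. Every atom selected by the run on a finite set $\Omega$ is supported in one component. For each component $\mathcal C\subset\Omega$, the steps supported in $\mathcal C$ are exactly those of the run on $\mathcal C$.*

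*In particular, each coordinate $\lambda_i=\sum_{n:\gamma_n=i}s_n$, and each value of the final residual, is the same for all sufficiently large $\Omega$.*

**Proof.** Put $\xi_x=|f(x)|^2/(c\tau^2)$. Under condition 1, the components are finite by Lemma 2 (see Appendix).

Under condition 2, the law of large numbers provides $D$ such that, with positive probability,
$$\sum_{D<|y|\le\rho}\xi_y\le\rho^3/2\qquad\text{for all }\rho>D.$$
The event $\sum_{|y|\le D}\xi_y\le1/2$ is independent of this one and also has positive probability. Thus $\mathbb P(0\notin\mathcal N(f))>0$. By the ergodic theorem, the complement of $\mathcal N(f)$ is unbounded in both directions, so the components are finite.

Now consider the run on $\Omega$. By Corollary 1, every selected atom is supported in $\mathcal N(f\mathbf 1_\Omega)\subset\mathcal N(f)$. Its support has diameter at most 1, so it lies in a single component.

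Let $\mathcal C\subset\Omega$ be a component. The residual on $\mathcal C$ is modified only by atoms supported in $\mathcal C$. When such an atom is selected, it is also the first maximizer among the atoms supported in $\mathcal C$. These steps therefore form an initial segment of the run on $\mathcal C$.

Suppose that this segment is not the whole run on $\mathcal C$. From some time on, an atom supported in $\mathcal C$ then keeps a correlation $M$ with $\theta(M)\ne0$. Since $\theta$ is odd and non-decreasing, all later steps satisfy $|s_n|\ge|\theta(M)|$. The run on $\Omega$ never stops, which contradicts $\sum s_n^2<\infty$. □

**Remark 6.** Condition 2, with $z=0$, covers discrete Gaussian white noise on the line at every threshold $\tau>0$.

**Remark 7.** Condition 1 covers sparse images in Gaussian noise, with a threshold independent of the size of the image. Let the dictionary be translation invariant, with $\dim\mathcal K<\infty$ and $m_0$ atoms meeting each cell. Let $v=f_0+\sigma W$, where $f_0$ is stationary and 1-dependent, and $W$ is an independent standard Gaussian white noise.

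Define $z(x)$ as the projection of $\sigma W(x)$ onto the convex set
$$K=\{y\in\mathcal K:\ |\langle y,\psi_i(0)\rangle|\le2^{-d-1}\eta(\theta)\text{ for all }i\}.$$
An atom meets at most $2^d$ cells, so $z$ is subcritical with margin $1/2$.

If $\tau^2\ge C\sigma^2\log(2m_0)$, a union bound gives $\mathbb P(\sigma W(0)\in K)\ge1/2$. Gaussian concentration [18] then bounds $\mathbb P(|\sigma W(0)-z(0)|>\sigma t)$ by $e^{-t^2/2}$. Hence $f=v-z$ satisfies $\mathbb E|f(0)|^2\le2\mathbb E|f_0(0)|^2+4\sigma^2$. For $d\le3$, Theorem 4 therefore applies as soon as
$$\tau^2\ge C\big(\sigma^2\log(2m_0)+\mathbb E|f_0(0)|^2\big),$$
with an absolute constant $C$, however coherent the atoms are.

## 7. Conclusion and perspectives

For atoms of bounded diameter, the worst-case propagation of false detections is governed by two quantities.

1. The shrinkage function determines the critical noise level $\eta(\theta)$. For a given threshold $\tau$, this level is maximal exactly when $|\theta(t)|\le2(|t|-\tau)_+$ for all $t$.
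2. Below this level, the greedy rule determines the range. Reaching distance $\rho$ requires an energy of order $\tau^2\rho^3$.

Our results say where atoms can be selected. They do not say whether the atoms selected inside the halo are the right ones, and the constants have not been optimized. The main questions left open are the following.

- In dimension 3, does a bound independent of the size of the domain hold for all bounded signals? By Theorem 3, it would have to grow at least like $\exp(c(B/\tau^+)^{2/3})$ for fixed $\alpha$.
- In dimension 2, does the MPS of a white noise have an infinite-volume limit at small thresholds?
- How much decay of the atoms is needed for Theorem 1 when their supports are not compact?

## Appendix A

### A.1. Lemma used in the proof of Proposition 2

**Lemma 1.** *The union of finitely many compact subsets of $\mathbb R$ can be covered by closed intervals with disjoint interiors, in such a way that each interval has both endpoints in one of the sets and no set is used twice.*

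**Proof.** Start with $b_0$ to the left of all the sets. Given $b_l$, consider the sets which have a point larger than $b_l$. Stop if there is none.

Otherwise choose among them a set $K$ for which $a=\min(K\cap[b_l,\infty))$ is smallest. Put $b_{l+1}=\max K$ and add the interval $[a,b_{l+1}]$. No point of the union lies in $(b_l,a)$. The set $K$ has no point larger than $b_{l+1}$, so it is not chosen again. □

### A.2. Lemma used in the proof of Theorem 4

The proof adapts the renormalization of [15].

**Lemma 2.** *Let $d\le3$ and let $(\xi_x)_{x\in\mathbb Z^d}$ be non-negative, stationary and 1-dependent. Call a ball of radius $\rho\ge1$ heavy if the sum of $\xi$ over it exceeds $\rho^3$. If $\mu=\mathbb E\xi_0$ is smaller than an absolute constant, the set of centers of heavy balls almost surely has only finite components.*

**Proof.** Let $\mathcal A(x,R)$ be the following event: a path in $\mathcal B(x,3R)$, made of centers of heavy balls of radius at most $R$, joins $\mathcal B(x,R)$ to a point at distance $3R$ from $x$. This event depends only on $\xi$ in $\mathcal B(x,4R)$. Put
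$$\pi(R)=\mathbb P(\mathcal A(0,R)),\qquad q(R)=\mathbb P\Big(\sum_{\mathcal B(0,20R)}\xi>R^3\Big).$$
By Markov's inequality, $\pi(1)\le9^3\mu$ and $q(R)\le41^3\mu$.

Suppose that $\mathcal A(0,5R)$ holds and that $\sum_{\mathcal B(0,20R)}\xi\le R^3$. All the heavy balls used by the path then have radius at most $R$. The path meets the spheres of radii $5R$ and $15R$ around $0$.

Cover each sphere by a bounded number of balls of radius $R$ centered on it. Then $\mathcal A(x_1,R)$ and $\mathcal A(x_2,R)$ hold for two of these centers, one on each sphere. Since $|x_1-x_2|\ge10R$, these two events are independent. Hence, with an absolute constant $C\ge1$,
$$\pi(5R)\le C\pi(R)^2+q(R).$$
Assume that $41^3\mu\le1/(4C)$. By induction, $\pi(5^l)\le1/(2C)$ for all $l$. Consequently
$$\pi(5^{l+1})\le\tfrac12\pi(5^l)+q(5^l).$$

The field is independent and identically distributed on each coset of $2\mathbb Z^d$. By the strong law of large numbers, almost surely,
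$$\sum_{\mathcal B(0,20\rho)}\xi\le\rho^3\qquad\text{for all large }\rho.\tag{18}$$
Thus $q(R)\to0$, and therefore $\pi(5^l)\to0$.

By (18), for large $R$ no heavy ball centered in $\mathcal B(0,3R)$ has radius larger than $R$. If the component of $0$ is infinite, then $\mathcal A(0,5^l)$ holds for all large $l$. This has probability zero. Stationarity completes the proof. □
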